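# GOLDEN-RATIO CONVERGENCE OF SEQUENTIAL QUADRATIC PROGRAMMING TO CORANK-ONE POINTS WITHOUT LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study sequential quadratic programming with the true Hessian for equality-constrained problems, near a feasible point at which the constraint Jacobian has corank one and no Lagrange multiplier exists. Suppose that there are more variables than constraints, and that the degenerate combination of the constraints has a definite Hessian on the null space of the Jacobian. We prove that the full-step method, started close enough to this point and its Fritz John multiplier along almost any direction, has primal iterates converging with the R-factor $(\sqrt5-1)/2$. They zigzag between two rays while the dual iterates grow geometrically. In the indefinite case the same holds, under nondegeneracy conditions, for almost all directions in an explicit and possibly empty open cone. Along these sequences, the descent test for the $l_1$ penalty function ultimately accepts the true Hessian, but the unit stepsize may be rejected at every other iteration. We give one sufficient condition for acceptance and one for rejection, with constants that cannot be improved. Doubling the step does not improve the rate of these sequences, whereas a two-step extrapolation reduces the R-factor at least to its square.

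**Key words:** equality-constrained optimization; sequential quadratic programming; Fritz John point; nonexistence of Lagrange multipliers; starlike domain of convergence; true Hessian; unit stepsize; extrapolation.

**AMS subject classifications:** 49M15, 65K05, 90C30, 90C55.

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. If the constraints are degenerate at a solution but Lagrange multipliers exist, sequential quadratic programming (SQP) tends to converge to a critical multiplier [8, 11], [10, Section 7.1]. Under a 2-regularity condition, it follows Griewank's pattern for Newton's method at a singular root [5, 6]. The error is asymptotically halved along a fixed direction, so that doubling the step gives a much better approximation.

Izmailov [7] proved that this pattern survives a linesearch for the $l_1$ penalty function, for constraints of corank one and multipliers critical of order one. A linesearch for the residual is treated in [4], and inequality constraints in [9].

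The experiments in [7] leave out the test problems whose solutions have no multipliers. We ask what replaces the halving pattern for such problems, and what becomes of the linesearch tests and of extrapolation. This is the generic way for regularity of the constraints to fail. The points considered below are those of Type 4 in the classification of generic one-parameter families by Jongen, Jonker and Twilt [12].

For the problem of minimizing $x$ subject to $x^2=0$, the error is halved at each step, which suggests that nothing changes. But this pattern is unstable once $n>l$. The ratio that takes its place is

$$q=\frac{\sqrt5-1}{2}=0.618\ldots$$

Our main result, Theorem 3.1, concerns a feasible point of corank one without multipliers. If $n>l$ and the degenerate combination of the constraints has a definite Hessian on the null space of the Jacobian, then the full-step method converges with the R-factor $q$ along almost all starting directions. The result is local in the Fritz John normalization: the dual starting point must be large, and close in direction to the Fritz John multiplier. For a nonzero linear objective and one definite homogeneous quadratic constraint in at least two variables, it holds for almost all starting points in the entire space (Corollary 3.1). The theorem also covers a cone of directions at some nonoptimal points.

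For these sequences we examine the three issues addressed in [7]. The true Hessian is always ultimately accepted. Acceptance of the unit stepsize depends on the curvature of the constraints along the two directions of the zigzag (Theorem 4.1). Doubling the step gives no acceleration, but another extrapolation formula does (Proposition 4.2). For the linesearch algorithm itself, we prove convergence from open sets of starting points under additional conditions, and make no claim about almost all directions.

The closest earlier work is that of Andreani, Martínez, Santos and Svaiter [2] and of Andreani, Martínez and Santos [1]. They showed by examples that Newton iterates may converge to a minimizer without multipliers while the gradient of the Lagrangian does not tend to zero. The quadratic model of Corollary 3.1 is an example of their kind, and no novelty is claimed for it or for its individual self-similar trajectories. The contribution here is the proof that one pattern attracts almost all trajectories of the model and persists for general nonlinear problems, together with its consequences. The ratio $q$ is also known for Broyden's method at singular roots [3], where it comes from the secant update. No such update is present here.

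Section 2 describes the method and the assumptions. Section 3 establishes the convergence pattern. Section 4 deals with the linesearch and with extrapolation, and Section 5 lists what remains open. The norm $\|\cdot\|$ is Euclidean, a null set is a set of Lebesgue measure zero, and the R-factor of $x^k\to\bar x$ is $\limsup\|x^k-\bar x\|^{1/k}$.

## 2 Preliminaries

Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. The full SQP step from $(x^k,\lambda^k)$ finds $(\xi^k,\lambda^{k+1})$ from the linear system

$$f'(x^k)+\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)\xi^k+(h'(x^k))^\top\lambda^{k+1}=0,\qquad h(x^k)+h'(x^k)\xi^k=0, \tag{2.1}$$

and sets $x^{k+1}=x^k+\xi^k$. We call the resulting sequence a *Newton sequence*. It is *well-defined* if (2.1) has a unique solution for every $k$.

Algorithms 2.1 and 4.1 of [7] use the penalty function $\varphi_c=f+c\|h\|_1$, whose directional derivative is

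$$\varphi_c'(x^k;\xi^k)=\langle f'(x^k),\xi^k\rangle-c\|h(x^k)\|_1.$$

After solving (2.1), they choose $c=c_k$ satisfying at least

$$c\ge\|\lambda^{k+1}\|_\infty. \tag{2.2}$$

For fixed $\rho>0$ and $\sigma\in(0,1)$, the true Hessian is accepted if

$$\varphi_c'(x^k;\xi^k)\le-\rho\|\xi^k\|^2, \tag{2.3}$$

and the unit stepsize is accepted if

$$\varphi_c(x^k+\xi^k)\le\varphi_c(x^k)+\sigma\varphi_c'(x^k;\xi^k). \tag{2.4}$$

By *linesearch SQP* we mean any algorithm that obeys (2.2) and takes the full step whenever both tests are passed. The main theorem and the implementation in [7] use $\sigma<3/4$ and enforce the stronger bound

$$c\ge\frac{4(1-\sigma)\|\lambda^{k+1}\|_\infty+\|\lambda^k\|_\infty}{3-4\sigma}. \tag{2.5}$$

Throughout, $f$ and $h$ are twice continuously differentiable near $\bar x$, and $h''$ is Lipschitz-continuous there. The following three assumptions are in force in all statements.

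**(A1)** $h(\bar x)=0$ and $\operatorname{rank}h'(\bar x)=l-1$.

Set $N=\ker h'(\bar x)$ and $Y=\operatorname{im}h'(\bar x)$. Let $\zeta$ be a unit vector spanning $Y^\perp$, and let $B$ be the Hessian of $\langle\zeta,h(\cdot)\rangle$ at $\bar x$.

**(A2)** The bilinear form $\langle B\cdot,\cdot\rangle$ is nondegenerate on $N$.

Then there is a unique $d\in N$ such that

$$f'(\bar x)+Bd\in N^\perp. \tag{2.6}$$

**(A3)** $\beta=\langle Bd,d\rangle\ne0$.

A Lagrange multiplier exists at $\bar x$ exactly when $d=0$, so (A3) rules multipliers out. We speak of the *definite case* if the form in (A2) is definite on $N$. In that case (A3) is equivalent to the absence of multipliers, and $\bar x$ is an isolated feasible point. Under (A1)–(A3) these are the only local minimizers. Indeed, in the indefinite case the tangent cone to the feasible set is $\{\xi\in N:\langle B\xi,\xi\rangle=0\}$, which is symmetric and spans $N$, and so contains a direction of descent for $f$.

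By (A2), $\mathbb R^n=N\oplus M$, where $M=\{X:BX\in N^\perp\}$. Let $P$ be the projector onto $N$ along $M$. Define

$$[X,X']=\frac{\langle BX,X'\rangle}{\beta},\qquad z(X)=PX-[X,d]\,d,$$

$$D=\{X\in\mathbb R^n:[z(X),z(X)]>0\},\qquad E=\{e\in N:[e,d]=0,\ [e,e]=1\}.$$

We have $[d,d]=1$ and $[z(X),d]=0$, and therefore $[PX,PX]>0$ on the open cone $D$. Since $\dim N=n-l+1$, *in the definite case with $n>l$ the cone $D$ is the complement of a proper linear subspace.* If $n=l$, then $D$ is empty, and the primal step is simply the Newton step for the square system $h(x)=0$.

If a Newton sequence has $x^k\to\bar x$, its dual part is unbounded, since otherwise a limit in (2.1) would give a multiplier. When $\langle\zeta,\lambda\rangle\neq0$, we therefore use the variables $X\in\mathbb R^n$, $t\ne0$ and $\omega\in Y$ defined by

$$x=\bar x+tX,\qquad\lambda=\frac{\zeta+\omega}{t}. \tag{2.7}$$

Their values at $(x^k,\lambda^k)$ are denoted by $(X^k,t_k,\omega^k)$. Smallness of $t$ and $\omega$ means that the rescaled pair $t(1,\lambda)$ is close to the Fritz John multiplier $(0,\zeta)$.

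## 3 The convergence pattern of the full-step method

Section 3.1 reduces the iteration, up to small errors, to a map of a half-plane that does not depend on the problem. Section 3.2 finds the limit of almost every orbit of this map. Section 3.3 controls the errors, and Section 3.4 states the result.

### 3.1 The full step in rescaled variables

For $X\in D$ set

$$r(X)=1+\frac{[X,d]-\frac12[X,X]}{[PX,PX]},\qquad S(X)=d+(1-r(X))PX,\qquad T(X)=r(X)S(X).$$

The map $T$ is rational and takes values in $N$. Moreover,

$$z(T(X))=r(X)(1-r(X))\,z(X). \tag{3.1}$$

**Lemma 3.1** *Let $K\subset D$ be a compact set on which $r$ does not vanish. There exist $\varepsilon>0$ and $C_0>0$ with the following property. If $X^k\in K$ and $|t_k|+\|\omega^k\|\le\varepsilon$, then (2.1) has a unique solution, $\langle\zeta,\lambda^{k+1}\rangle\neq0$, and*

$$\|X^{k+1}-T(X^k)\|+\left|\frac{t_{k+1}}{t_k}-\frac1{r(X^k)}\right|\le C_0(|t_k|+\|\omega^k\|),\qquad\|\omega^{k+1}\|\le C_0|t_k|. \tag{3.2}$$

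**Proof.** Write $(X,t,\omega)$ for $(X^k,t_k,\omega^k)$. Introduce unknowns $(\tilde S,\tilde r,\psi)\in\mathbb R^n\times\mathbb R\times Y$ by

$$\xi^k=t(\tilde S-X),\qquad\lambda^{k+1}=\tilde r\zeta/t+\psi.$$

In the second equation of (2.1), divide the $\zeta$-component by $\beta t^2$ and the $Y$-component by $t$. Since $(h'(\bar x))^\top\zeta=0$, Taylor's formula gives a square linear system whose matrix and right-hand side differ by $O(|t|+\|\omega\|)$, uniformly on $K$, from those of

$$\begin{gathered}f'(\bar x)+B(\tilde S-X)+\tilde rBX+(h'(\bar x))^\top\psi=0,\\ [X,\tilde S]=\tfrac12[X,X],\qquad h'(\bar x)\tilde S=0.\end{gathered} \tag{3.3}$$

The last equation says that $\tilde S\in N$. The operator $(h'(\bar x))^\top$ maps $Y$ bijectively onto $N^\perp$. Hence, by (2.6), the first equation can be solved for $\psi$, and then uniquely, if and only if $\tilde S=d+(1-\tilde r)PX$. The second equation then gives $\tilde r=r(X)$.

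Thus (3.3) has a unique solution, and its matrix has a uniformly bounded inverse on $K$. For small $|t|+\|\omega\|$, the perturbed system is also nonsingular. Its solution has bounded $\psi$ and satisfies

$$(\tilde S,\tilde r)=(S(X),r(X))+O(|t|+\|\omega\|).$$

It remains to note that $t_{k+1}=t/\tilde r$, $X^{k+1}=\tilde r\tilde S$ and $\omega^{k+1}=t\psi/\tilde r$. ∎

The halving pattern corresponds to the fixed point $X=2d/3$ of the same formulas, at which $r=2$. By (3.1), transversal deviations from it are multiplied by $-2$. A zigzag of constant relative amplitude requires instead $r(1-r)=-1$, whose positive root is $1/q$.

Let $\mathbb H=\{w=a+ib:b>0\}$. Each $X\in N\cap D$ has a unique representation

$$X=\frac{2(ad+be)}{a^2+b^2},\qquad w=a+ib\in\mathbb H,\quad e\in E. \tag{3.4}$$

The map $X\mapsto(w(X),e(X))$ is a diffeomorphism of $N\cap D$ onto $\mathbb H\times E$. Identify the plane spanned by $d$ and $e$ with $\mathbb C$ by $d\leftrightarrow1$ and $e\leftrightarrow-i$. The form $[\cdot,\cdot]$ becomes the Euclidean inner product, and

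$$X=\frac2w,\qquad r(X)=\frac{1+a}2,\qquad S(X)=\frac{1+ib}{w}. \tag{3.5}$$

For $a\ne\pm1$, put $\tau=(a-1)/(a+1)$. Then

$$\frac2{T(X)}=\frac{4w}{(1+a)(1+ib)}=2+2\tau\,\frac{1-ib}{1+ib}.$$

Consequently

$$w(T(X))=F(w(X)),\qquad e(T(X))=-(\operatorname{sign}\tau)\,e(X), \tag{3.6}$$

where $F:\{w\in\mathbb H:a\ne\pm1\}\to\mathbb H$ is given by

$$F(w)=2+2\tau\,\frac{1-b^2}{1+b^2}+i\,\frac{4|\tau|b}{1+b^2}. \tag{3.7}$$

### 3.2 Behavior of the planar map

In polar coordinates centered at $2$, the point $F(w)$ has radius $2|\tau|$. Its angle is $2\arctan b$ if $\tau>0$, and $\pi-2\arctan b$ if $\tau<0$. Regarding $F$ as a map of two real variables, we obtain

$$|F(w)|=\frac{4|w|}{|1+a|\sqrt{1+b^2}},\qquad|\det F'(w)|=\frac{16|\tau|}{(1+a)^2(1+b^2)}=|\tau|\,\frac{|F(w)|^2}{|w|^2}. \tag{3.8}$$

In particular, $F$ is a local diffeomorphism.

We will use the identities $q^2=1-q$ and

$$\cos\frac{2\pi}5=\frac q2,\qquad\tan^2\frac\pi5=5-2\sqrt5=4q^2-1,\qquad\tan\frac\pi{10}=\frac1{\sqrt5}\tan\frac\pi5=q^3\tan\frac{3\pi}{10}.$$

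The point

$$\bar w=\sqrt5+i\tan(\pi/5)$$

has $\tau=q^2$ and is fixed by $F$. The derivative there is

$$F'(\bar w)=\begin{pmatrix}\cos\frac{2\pi}5&-\sin\frac{2\pi}5\\ \sin\frac{2\pi}5&\cos\frac{2\pi}5\end{pmatrix}\begin{pmatrix}q^2&0\\0&1\end{pmatrix}.$$

Its determinant is $q^2$, and its trace is $(1+q^2)q/2\in(0,2q)$. Its eigenvalues are therefore nonreal and have modulus $q$. Fix a norm $|\cdot|_*$ on the plane in which $F'(\bar w)$ has operator norm $q$.

An orbit $w_{k+1}=F(w_k)$, $w_k=a_k+ib_k$, is called *infinite* if it never meets the lines $a=\pm1$.

**Lemma 3.2** *Every infinite orbit with $a_0\ge0$ converges to $\bar w$.*

**Proof.** If $a_0=0$, then $a_1>0$, so we may assume $a_0>0$. For $a_k>0$ put $\alpha_k=\max\{a_k,1/a_k\}$. Then $|\tau_k|=(\alpha_k-1)/(\alpha_k+1)$, and (3.7) gives

$$\frac4{1+\alpha_k}<a_{k+1}<\frac{4\alpha_k}{1+\alpha_k}. \tag{3.9}$$

Thus all $a_k$ are positive, and

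$$\alpha_{k+1}<\max\left\{\frac{1+\alpha_k}4,\ \frac{4\alpha_k}{1+\alpha_k}\right\}.$$

Suppose that $\alpha_k>3$ for all $k$. The last maximum is continuous in $\alpha_k$ and is smaller than $\alpha_k$ when $\alpha_k>3$, so $\alpha_k\downarrow3$. By (3.9), $\liminf a_k\ge1$. Hence $a_k\to3$ and $\tau_k\to1/2$, and

$$b_{k+1}^2=4\tau_k^2-(a_{k+1}-2)^2\to0.$$

But then (3.7) gives $b_{k+1}/b_k\to2$, a contradiction.

So $\alpha_k\le3$ for some $k$, and then $1<a_{k+1}<3$ and $0<b_{k+1}\le1$. By (3.7), all later iterates satisfy

$$2\le a_k<3,\qquad 1/3\le\tau_k<1/2,\qquad0<b_k<1.$$

For these iterates we also have $b_{k+1}\ge\min\{b_k,1/\sqrt3\}$.

Denote upper and lower limits by the subscripts $+$ and $-$. We have just seen that $b_->0$. Since $b/(1+b^2)$ increases on $[0,1]$, the imaginary part of (3.7) yields

$$4\tau_-\le1+b_-^2\le1+b_+^2\le4\tau_+. \tag{3.10}$$

The real part of (3.7) equals $2+2\tau(2/(1+b^2)-1)$. In the range considered it is nondecreasing in $\tau$ and decreasing in $b$. Together with (3.10), this gives

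$$a_+\le2+\frac{\tau_+}{\tau_-}-2\tau_+,\qquad a_-\ge2+\frac{\tau_-}{\tau_+}-2\tau_-. \tag{3.11}$$

The derivative of $a=(1+\tau)/(1-\tau)$ is at least $9/2$ on $[1/3,1/2]$. Therefore

$$\frac92(\tau_+-\tau_-)\le a_+-a_-\le\left(\frac1{\tau_-}+\frac1{\tau_+}-2\right)(\tau_+-\tau_-)\le4(\tau_+-\tau_-).$$

It follows that $\tau_+=\tau_-$. By (3.10) and (3.11), the orbit converges, and its limit satisfies $1+b^2=4\tau$ and $a=3-2\tau$. The latter equation means $a^2=5$, so the limit is $\bar w$. ∎

Some orbits never leave the quadrant $Q=\{w\in\mathbb H:a<0\}$. For instance, $-\sqrt5+i\sqrt{5+2\sqrt5}$ is a fixed point of $F$. We show next that such orbits are exceptional.

**Lemma 3.3** *The set $\Lambda$ of points whose orbit is infinite and contained in $Q$ is null.*

**Proof.** The involution $\iota(a+ib)=1/a+i/b$ preserves $Q$ and satisfies $F\circ\iota=F$. Hence it preserves the Borel set $\Lambda$. Since

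$$\operatorname{Re}F(w)=\frac{4(a+b^2)}{(1+a)(1+b^2)},$$

a point of $Q$ is mapped into $Q$ exactly when it lies in $V\cup\iota(V)$, where

$$V=\{w\in Q:b^2<-a<1\},\qquad\iota(V)=\{w\in Q:1<-a<b^2\}.$$

Thus $\Lambda=\Lambda_0\cup\iota(\Lambda_0)$ with $\Lambda_0=\Lambda\cap V$.

By its polar description, $F$ maps $\{w\in\mathbb H:-1<a<0\}$ diffeomorphically onto $\{w\in\mathbb H:|w-2|>2\}$, which contains $Q$. So $F$ maps $V$ diffeomorphically onto $Q$. With $W:Q\to V$ denoting the inverse, we have

$$\Lambda_0\subset W(\Lambda_0)\cup W(\iota(\Lambda_0)).$$

The measure $d\mu=da\,db/|w|^2$ is invariant under $\iota$. By (3.8), the Jacobian of $W$ at $w$ with respect to $\mu$ is $2/|w-2|$. Put $p(w)=\min\{|w|,2/3\}$. This function is positive and $\mu$-integrable on the bounded set $V$. Changing variables, we get

$$\int_{\Lambda_0}p\,d\mu\le\int_{\Lambda_0}\left(\frac{2p(W(w))}{|w-2|}+\frac{2p(W(\iota(w)))}{|\iota(w)-2|}\right)d\mu(w). \tag{3.12}$$

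We estimate the two terms for $w\in V$.

On $V$ we have $(1+a)^2(1+b^2)\le(1+a)^2(1-a)\le1$. Applying (3.8) at the point $W(w)\in V$ gives $|W(w)|\le|w|/4$. Also $|w|^2<1-a$, so

$$|w-2|^2=|w|^2+4(1-a)\ge\max\{4,\,5|w|^2\}.$$

Hence the first term is at most $\min\{|w|/4,\ 1/(2\sqrt5)\}$.

For the second term, note that

$$|\iota(w)-2|\ge|\iota(w)|=\frac{|w|}{|a|b}\ge\frac2{|w|}.$$

Moreover, $|\iota(w)-2|\ge\sqrt{10}$, since $\iota(w)$ has real part below $-1$ and imaginary part above $1$. As $p\le2/3$, the second term is at most $\min\{2|w|/3,\ 4/(3\sqrt{10})\}$.

Since $1/(2\sqrt5)+4/(3\sqrt{10})<0.65$, the sum of the two terms is at most

$$\min\{11|w|/12,\ 0.65\}\le0.98\,p(w).$$

The finite integral on the left of (3.12) must therefore vanish. So $\Lambda_0$ is null, and so is $\Lambda$. ∎

For $e\in E$, let $\bar X(e)$ be the point (3.4) with $w=\bar w$, that is,

$$\bar X(e)=\frac1{2q}\left(d+\tan\frac\pi{10}\,e\right).$$

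By (3.5) and (3.6), $r(\bar X(e))=1/q$ and $T(\bar X(e))=\bar X(-e)$. Let $\mathcal B\subset\mathbb H$ be the set of points whose orbit is infinite and converges to $\bar w$, and define

$$\Omega=\{X\in D:T(X)\in D,\ w(T(X))\in\mathcal B\}. \tag{3.13}$$

**Proposition 3.1** *The set $\Omega$ is open, and $D\setminus\Omega$ is null. If $X\in\Omega$, then all the points $T^k(X)$, $k\ge0$, lie in $D$, and $r$ does not vanish at them. Moreover, $T^k(X)-\bar X((-1)^k\bar e)\to0$ for some $\bar e\in E$.*

**Proof.** Assume $D\ne\emptyset$. The set $\mathcal B$ is open because $\bar w$ is attracting, and hence $\Omega$ is open.

Preimages of null sets under $F$ are null, so almost every orbit is infinite. By Lemmas 3.2 and 3.3, $\mathbb H\setminus\mathcal B$ is null. By (3.4) and Fubini's theorem, the set $Z=\{X\in N\cap D:w(X)\notin\mathcal B\}$ is null in $N$.

By (3.6), the restriction of $T$ to $N$ is a local diffeomorphism at the points of $N\cap D$ with $a\ne\pm1$. Thus the derivative of the rational map $T$ is onto $N$ at some point, and hence outside a proper algebraic subset of $\mathbb R^n$. It follows that $T^{-1}(Z)$ is null. By (3.1), a point $X\in D$ has $T(X)\notin D$ only if $r(X)\in\{0,1\}$. This condition also defines a null set, as $r$ is rational and nonconstant. So $D\setminus\Omega$ is null.

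The remaining assertions follow from (3.1) and (3.6), since $\tau>0$ near $\bar w$. ∎

### 3.3 Behavior near a cycle

**Lemma 3.4** *For every $\bar e\in E$ and $\gamma_1>0$ there exists $\gamma_0\in(0,\gamma_1]$ with the following property. Suppose that the quantity*

$$\|X^k-\bar X((-1)^k\bar e)\|+|t_k|+\|\omega^k\| \tag{3.14}$$

*is at most $\gamma_0$ for $k=j$. Then the Newton sequence is well-defined from the index $j$ on, and (3.14) is at most $\gamma_1$ for all $k\ge j$. Moreover, there exist $t_*\ne0$ and $e\in E$ such that*

$$x^k-\bar x=\frac{t_*q^{k-1}}{2}\left(d+(-1)^k\tan\frac\pi{10}\,e\right)+O(kq^{2k}),\qquad\lambda^k=\frac{\zeta}{t_*q^k}+O(k). \tag{3.15}$$

**Proof.** Apply Lemma 3.1 on a compact neighborhood of the two points $\bar X(\pm\bar e)$. Put $m^k=X^k-PX^k$. Since $T$ takes values in $N$, we can enlarge $C_0\ge1$ so that, along with (3.2),

$$\|m^{k+1}\|\le C_0(|t_k|+\|\omega^k\|). \tag{3.16}$$

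Set $\nu=1/(100C_0)$ and

$$\delta_k=|t_k|+\nu\|\omega^k\|+\nu^2\|m^k\|,\qquad\epsilon_k=|w(PX^k)-\bar w|_*,\qquad e^k=(-1)^ke(PX^k).$$

By Lemma 3.1, $X^{k+1}=T(PX^k)+O(\delta_k)$. Using (3.5), (3.6) and the choice of $|\cdot|_*$, we find $C\ge1$ and $\gamma>0$ such that, whenever $\epsilon_k+\delta_k+\|e^k-\bar e\|\le\gamma$, the next step is uniquely defined and

$$\epsilon_{k+1}\le(q+C\epsilon_k)\epsilon_k+C\delta_k, \tag{3.17}$$

$$\left|\frac{t_{k+1}}{t_k}-q\right|\le C(\epsilon_k+\delta_k),\qquad\|e^{k+1}-e^k\|\le C\delta_k. \tag{3.18}$$

Reduce $\gamma$ so that $q+C\gamma\le2/3$. Then (3.2), (3.16) and (3.18) give $\delta_{k+1}\le0.7\delta_k$. For $\Delta_k=\epsilon_k+20C\delta_k$, we obtain

$$\Delta_{k+1}\le\tfrac23\epsilon_k+15C\delta_k\le\tfrac34\Delta_k,\qquad\|e^{k+1}-e^k\|\le\tfrac1{20}\Delta_k.$$

Thus $\Delta_k+\|e^k-\bar e\|$ is nonincreasing once it is at most $\gamma$. This quantity is small if and only if (3.14) is small, so the first two assertions follow by induction.

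The sequences $\{\epsilon_k\}$ and $\{\delta_k\}$ are summable. By (3.18), $t_k/q^k$ converges to some $t_*\ne0$. Then (3.2) and (3.16) give $\delta_k=O(q^k)$, and (3.17) becomes

$$\frac{\epsilon_{k+1}}{q^{k+1}}\le\left(1+\frac{C\epsilon_k}q\right)\frac{\epsilon_k}{q^k}+O(1).$$

The product of the factors in parentheses converges, so $\epsilon_k=O(kq^k)$. Returning to (3.18), we get $t_k=t_*q^k(1+O(kq^k))$, and $e^k=e+O(q^k)$ for some $e\in E$. Hence $X^k=\bar X((-1)^ke)+O(kq^k)$. Substitution into (2.7) gives (3.15). ∎

### 3.4 Main result

**Theorem 3.1** *Assume (A1)–(A3), and let $\Omega$ be the open subset of full measure in $D$ defined by (3.13). In the definite case with $n>l$, it has full measure in $\mathbb R^n$.*

*For every compact $K\subset\Omega$ there exists $\varepsilon>0$ such that each starting point*

$$x^0=\bar x+t_0X^0,\qquad\lambda^0=\frac{\zeta+\omega^0}{t_0},$$

*with $X^0\in K$, $t_0\ne0$, $\omega^0\in Y$ and $|t_0|+\|\omega^0\|\le\varepsilon$, generates a well-defined Newton sequence. This sequence satisfies (3.15) with some $t_*\ne0$ and $e\in E$. In particular,*

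$$\|x^k-\bar x\|^{1/k}\to q,\qquad\frac{\|x^{k+2}-\bar x\|}{\|x^k-\bar x\|}\to q^2,\qquad\frac{\|\lambda^{k+1}\|}{\|\lambda^k\|}\to\frac{1+\sqrt5}2.$$

*Moreover, for every $\hat X\in\Omega$,*

$$\sup_{k\ge0}\big(\|X^k-T^k(\hat X)\|+|t_k|+\|\omega^k\|\big)\to0\quad\text{as }(X^0,t_0,\omega^0)\to(\hat X,0,0). \tag{3.19}$$

**Proof.** Fix $\hat X\in\Omega$ and take $\bar e$ from Proposition 3.1. Given $\gamma_1>0$, take $\gamma_0$ from Lemma 3.4. Choose $j$ such that $\|T^k(\hat X)-\bar X((-1)^k\bar e)\|<\gamma_0$ for all $k\ge j$.

Apply Lemma 3.1 near each of the points $T^k(\hat X)$, $k<j$. For starting data close to $(\hat X,0,0)$, the first $j$ steps are uniquely defined. For each $k\le j$, the triple $(X^k,t_k,\omega^k)$ tends to $(T^k(\hat X),0,0)$ as the starting data tend to $(\hat X,0,0)$.

Lemma 3.4 therefore applies at the index $j$ for all starting data close enough to $(\hat X,0,0)$. It gives (3.15), and bounds the terms with $k\ge j$ in (3.19) by $2\gamma_1$. Since $\gamma_1$ is arbitrary, (3.19) holds. A finite covering of $K$ provides $\varepsilon$. ∎

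In the variables $(x-\bar x,t,\omega)$, the vector $X$ is constant on rays from the origin. The theorem thus provides a starlike domain of convergence in the sense of [5]. In the definite case with $n>l$, the excluded directions lie in a closed null set. The two rays in (3.15) make the angle $\pi/5$ with respect to the form $[\cdot,\cdot]$.

**Corollary 3.1** *Let $n\ge2$, $l=1$, $f(x)=\langle g,x\rangle$ and $h(x)=\frac12\langle Bx,x\rangle$, where $g\ne0$ and $B$ is symmetric and definite. For every $(x^0,\lambda^0)$ outside a closed null subset of $\mathbb R^n\times\mathbb R$, the Newton sequence is well-defined and satisfies (3.15) with $\bar x=0$ and $\zeta=1$.*

**Proof.** Here the rescaled system coincides with (3.3) for every $t\ne0$. Hence $X^{k+1}=T(X^k)$ and $t_{k+1}=t_k/r(X^k)$. If $X^0=\lambda^0x^0\in\Omega$, Proposition 3.1 shows that the sequence is well-defined and that $r(X^k)\to1/q$. So $t_k\to0$, and Lemma 3.4 applies at a large index. ∎

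An exceptional set is unavoidable. In this problem, $X^0=2d/3$ gives the ratio $1/2$. By (3.5), the fixed point of $F$ mentioned before Lemma 3.3 gives primal iterates that diverge like $q^{-k}$.

## 4 Linesearch and extrapolation

### 4.1 Acceptance of the true Hessian and of the unit stepsize

For $e\in E$ define

$$v(e)=d+\tan\frac{3\pi}{10}\,e,\qquad\chi(e)=\frac{\|h''(\bar x)[v(e),v(e)]\|_1}{\|h''(\bar x)[v(-e),v(-e)]\|_1},\qquad\bar\chi(e)=\max\{\chi(e),\chi(-e)\}.$$

Both vectors in this quotient have the $\zeta$-component $\beta/\cos^2(3\pi/10)\ne0$. So $\chi$ is well-defined, and $\chi\equiv1$ if $l=1$.

**Lemma 4.1** *Fix $\rho>0$, $\sigma\in(0,1)$ and $e\in E$. Consider two consecutive full steps, starting with the index $k-1$. If $(X^{k-1},t_{k-1},\omega^{k-1})$ is close enough to $(\bar X(-e),0,0)$, then for all $c$ satisfying (2.2):*

*(a) inequality (2.3) holds strictly;*

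*(b) inequality (2.4) holds strictly if $\chi(e)<2q(1-\sigma)$;*

*(c) inequality (2.4) fails if $\chi(e)>4(1-\sigma)$.*

**Proof.** All limits are taken as $(X^{k-1},t_{k-1},\omega^{k-1})\to(\bar X(-e),0,0)$. Write $t=t_k$. Two applications of Lemma 3.1 give

$$X^k\to\bar X(e),\quad X^{k+1}\to\bar X(-e),\quad\frac t{t_{k-1}}\to q,\quad\frac{t_{k+1}}t\to q,\quad t\lambda^{k+1}\to\frac\zeta q.$$

Since $q\bar X(-e)-\bar X(e)=-\frac q2v(e)$, we have $\xi^k/t\to-\frac q2v(e)$ and $\xi^{k-1}/t\to-\frac12v(-e)$. Both steps satisfy the linearized constraints, so

$$\frac{h(x^k)}{t^2}\to\frac18h''(\bar x)[v(-e),v(-e)],\qquad\frac{h(x^{k+1})}{t^2}\to\frac{q^2}8h''(\bar x)[v(e),v(e)]. \tag{4.1}$$

By (2.6), $\langle f'(\bar x),d\rangle=-\beta$ and $\langle f'(\bar x),e\rangle=0$. Hence

$$\frac{\langle f'(x^k),\xi^k\rangle}t\to\frac{q\beta}2,\qquad\frac{\langle\lambda^{k+1},h(x^k)\rangle}t\to\frac\beta{8q\cos^2(3\pi/10)}. \tag{4.2}$$

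The ratio of these two limits is $\kappa=\tan^2(\pi/5)$, which satisfies $1-\kappa=2q^3$ and $1+\kappa=4q^2$. Put

$$s=\frac{\langle f'(x^k),\xi^k\rangle}{c\|h(x^k)\|_1}.$$

By (2.2), $c\|h(x^k)\|_1\ge|\langle\lambda^{k+1},h(x^k)\rangle|$. Thus, uniformly in $c$, we have $|s|\le\kappa+o(1)$, and $c\|h(x^k)\|_1$ is at least a positive multiple of $|t|$. Assertion (a) follows, because

$$\varphi_c'(x^k;\xi^k)=-(1-s)\,c\|h(x^k)\|_1,\qquad\|\xi^k\|^2=O(t^2).$$

Next, $f(x^{k+1})-f(x^k)=\langle f'(x^k),\xi^k\rangle+O(t^2)$. After division by $c\|h(x^k)\|_1$, inequality (2.4) reads

$$\frac{\|h(x^{k+1})\|_1}{\|h(x^k)\|_1}+O(|t|)\le(1-\sigma)(1-s). \tag{4.3}$$

The left-hand side tends to $q^2\chi(e)$ by (4.1). Up to $o(1)$, the right-hand side lies between $2q^3(1-\sigma)$ and $4q^2(1-\sigma)$. This proves (b) and (c). ∎

**Theorem 4.1** *Assume (A1)–(A3), and fix $\rho>0$ and $\sigma\in(0,1)$. Let a Newton sequence satisfy (3.15) with $t_*\ne0$ and $e\in E$, and let the parameters $c=c_k$ satisfy (2.2).*

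*(a) The test (2.3) is passed for all large $k$.*

*(b) If $\bar\chi(e)<(\sqrt5-1)(1-\sigma)$, the test (2.4) is passed for all large $k$. In this case there is also a nonempty open set of starting points from which linesearch SQP takes only full steps and generates sequences of the form (3.15).*

*(c) If $\bar\chi(e)>4(1-\sigma)$, the test (2.4) fails for all large even $k$ or for all large odd $k$.*

**Proof.** By (3.15), $X^k-\bar X((-1)^ke)\to0$, $t_k\to0$ and $\omega^k\to0$. The assertions about the given sequence follow from Lemma 4.1 applied to $e$ and $-e$.

It remains to construct the open set in (b). The points $\bar X(\pm e)$ belong to $\Omega$. By Theorem 3.1, including (3.19), and Lemma 4.1, the triples $(\bar X(\pm e),0,0)$ have an open neighborhood $\mathcal U$ with the following property. Every Newton sequence starting in $\mathcal U$ has the form (3.15), and passes both tests strictly for all $k\ge1$ and all $c$ satisfying (2.2).

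Take such a sequence starting so close to $(\bar X(e),0,0)$ that $(X^1,t_1,\omega^1)\in\mathcal U$ and

$$\|h(x^2)\|_1<(1-\sigma)\|h(x^1)\|_1.$$

The latter is possible by (4.1), since $q^2\bar\chi(e)<1-\sigma$. This inequality, and the two strict tests at $(x^1,\lambda^1)$ with the least $c$ allowed by (2.2), persist under small perturbations of $(x^1,\lambda^1)$. Together they imply both tests for every larger $c$.

Hence, from any starting point near $(x^1,\lambda^1)$, the tests are passed at the first iteration. They are passed at all later iterations by the choice of $\mathcal U$. ∎

Neither of the constants $\sqrt5-1$ and $4$ can be improved. To see this, take $l=1$ and $c_k=|\lambda^{k+1}|$, so that $\bar\chi=1$. By (4.2), $s\to\kappa\operatorname{sign}(\beta t_*)$. Both signs occur, as one sees by starting at $X^0=\bar X(e)$ with small $t_0$ of either sign. If $\beta t_*>0$, then (4.3) ultimately fails whenever $1>(\sqrt5-1)(1-\sigma)$. If $\beta t_*<0$, it ultimately holds whenever $1<4(1-\sigma)$.

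For one constraint, the condition in (b) is $\sigma<(3-\sqrt5)/4\approx0.19$. With several constraints, no value of $\sigma$ need work.

**Example 4.1** Let $n=3$, $l=2$,

$$f(x)=x_1,\qquad h(x)=\left(\tfrac12(x_1^2+x_2^2),\ x_3+(x_1+x_2)^2\right).$$

The only feasible point is $\bar x=0$. It belongs to the definite case, with $\zeta=(1,0)$, $d=(-1,0,0)$ and $E=\{(0,\pm1,0)\}$. Direct calculation gives

$$\bar\chi=\frac{3+2\sin(3\pi/5)}{3-2\sin(3\pi/5)}=4.46\ldots>4.$$

Thus every sequence in Theorem 3.1 violates (2.4) infinitely often, for every $\sigma\in(0,1)$ and every choice of penalty parameters satisfying (2.2). None of these sequences can be the tail of a run of the algorithms in [7].

For one constraint and the penalty rule of [7], a domain of convergence for linesearch SQP can be written down explicitly. In this case $N=\mathbb R^n$, we can take $\zeta=1$, and $X=\lambda(x-\bar x)$. In the coordinates (3.4), set

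$$\Omega_0=\{X\in D:1<a<3,\ 0<b<1\}.$$

**Proposition 4.1** *Assume (A1)–(A3) with $l=1$. Let $\rho>0$ and $\sigma\in(0,1/4]$, and let the penalty parameters satisfy (2.5). For every compact $K\subset\Omega_0$ there exists $\varepsilon>0$ such that, if $|\lambda^0|\ge1/\varepsilon$ and $\lambda^0(x^0-\bar x)\in K$, then linesearch SQP takes only full steps, and (3.15) holds.*

**Proof.** By (3.7), $T(\Omega_0)\subset\Omega_0$, and by Lemma 3.2, $\Omega_0\subset\Omega$. The orbit of a point of $\Omega_0$, together with its limit cycle, is a compact subset of $\Omega_0$. By (3.19) and a finite covering of $K$, it suffices to verify both tests when $X^k$ lies in a given compact subset of $\Omega_0$ and $t=t_k$ is small.

Uniformly on such a set, Lemma 3.1 and (3.5) give, as $t\to0$,

$$\frac{h(x^k)}{t^2}\to\frac{2\beta}{|w|^2},\quad\frac{h(x^{k+1})}{h(x^k)}\to\frac{1+b^2}4,\quad\frac{\langle f'(x^k),\xi^k\rangle}t\to\frac{\beta(a-b^2)}{|w|^2},\quad t\lambda^{k+1}\to\frac{1+a}2.$$

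Define $s$ as in Lemma 4.1. Since $b^2<a<3$, the bound (2.5) implies

$$(1-\sigma)|s|\le\frac{3-4\sigma}4\cdot\frac{a-b^2}{1+a}+o(1)\le\frac{(3-4\sigma)(3-b^2)}{16}+o(1).$$

Therefore

$$(1-\sigma)(1-s)-\frac{1+b^2}4\ge\frac{3-4\sigma-(1+4\sigma)b^2}{16}+o(1)\ge\frac{1-b^2}8+o(1).$$

Again $c|h(x^k)|$ is at least a positive multiple of $|t|$. So (2.4) takes the form (4.3), and it holds for small $|t|$. The same estimate bounds $1-s$ away from zero, which gives (2.3). ∎

Definiteness is not required in Proposition 4.1. The linesearch therefore does not prevent convergence to nonoptimal points.

**Example 4.2** Let $n=3$, $l=1$,

$$f(x)=x_1,\qquad h(x)=\tfrac12(x_1^2+x_2^2-x_3^2).$$

Assumptions (A1)–(A3) hold at $\bar x=0$, with $d=(-1,0,0)$ and $D=\{X:|X_2|>|X_3|\}$. The objective decreases linearly along the feasible ray spanned by $(-1,0,1)$. Nevertheless, by Proposition 4.1, linesearch SQP with $\sigma\le1/4$ and the rule (2.5) converges to $0$ from a nonempty open set of starting points. It takes only full steps, and its R-factor is $q$.

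### 4.2 Extrapolation

We compare the doubled step used in [6, 7] with a two-step formula of Richardson type:

$$\tilde x^{k+1}=x^k+2\xi^k,\qquad\hat x^{k+1}=x^{k+1}+q\,(x^{k+1}-x^{k-1}).$$

Both define auxiliary sequences and leave the iteration unchanged.

**Proposition 4.2** *Let a Newton sequence satisfy (3.15) with $t_*\ne0$ and $e\in E$. Then*

$$\|\tilde x^k-\bar x\|^{1/k}\to q,\qquad\frac{\langle\zeta,h(\tilde x^k)\rangle}{\langle\zeta,h(x^k)\rangle}\to\frac{5-\sqrt5}2>1,\qquad\hat x^k-\bar x=O(kq^{2k}).$$

**Proof.** Put $X=\bar X((-1)^ke)$. By Lemma 3.1,

$$x^{k+1}-\bar x=t_k(S(X)+o(1)),\qquad\tilde x^{k+1}-\bar x=t_k(2S(X)-X+o(1)).$$

In the notation of (3.5), with $b=\tan(\pi/5)$, we have $S(X)=(1+ib)/\bar w$ and $2S(X)-X=2ib/\bar w\ne0$. This gives the first limit. Since

$$\langle\zeta,h(x)\rangle=\tfrac12\beta\,[x-\bar x,x-\bar x]+O(\|x-\bar x\|^3),$$

the second limit equals $4b^2/(1+b^2)=(5-\sqrt5)/2$.

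Finally, $(1+q)q^2=q$, so the leading terms of (3.15) cancel in

$$\hat x^{k+1}-\bar x=(1+q)(x^{k+1}-\bar x)-q(x^{k-1}-\bar x).\qquad∎$$

Thus doubling leaves the R-factor unchanged, and ultimately increases the violation of the degenerate combination of the constraints by about 38%. The two-step formula has an R-factor of at most $q^2\approx0.382$, and requires no additional evaluations or linear systems.

## 5 Concluding remarks

At a definite corank-one solution without multipliers, with $n>l$, the typical local behavior of full-step SQP is a zigzag with R-factor $(\sqrt5-1)/2$. Of the conclusions obtained in [7] for critical multipliers, acceptance of the true Hessian carries over. Acceptance of the unit stepsize needs an additional condition, and the extrapolation formula has to be changed.

Several questions remain open. We have not analyzed runs with damped steps, so the rate of the linesearch algorithm in Example 4.1 is unknown. In the indefinite case, starting directions outside $D$ are not covered. For general nonlinear problems, Theorem 3.1 does not say when a run with a moderate initial multiplier enters the region (2.7) with small $t$ and $\omega$. Finally, for corank two or more the direction of the Fritz John multiplier becomes another dynamic variable, and we do not know whether a problem-independent ratio exists.
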